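# CONFLICTING INTERESTS AND THE RANK OF COMPARATIVE STATICS

Claude

*Autonomous unpublished manuscript*

A sum of individual quadratic objectives is minimized, each objective depending only on a given subspace and strictly convex on it. Walker showed that one individual can affect another exactly when no decomposition of the problem separates them. We determine the number of independent effects. For any two groups, the rank of the first-order effect of one group's linear terms or welfare weights on the other group's outcomes or utility levels is at most an explicit minimum over partitions of the individuals. Equality holds at almost every profile, and for disjoint groups the minimum is a minimum cut. We also allow the feasible set to be a closed smooth manifold. The largest rank of the effect of one group's linear terms on a disjoint group's outcomes, given the optimum and the gradients there, is then a minimum cut with a curvature term. Walker's equivalence extends to all closed connected real-analytic feasible manifolds, but not to all smooth ones.

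*Key words:* Decomposability; comparative statics; generic rank; minimum cut; Pareto frontier.

## 0. Introduction

A planner selects a program for several agents by optimizing the sum of their objective functions. Each agent attends to some features of the program and ignores the rest. If some of the objectives are altered, or are given more weight, the optimal program moves, and other agents may notice. Walker (1989) determined who can notice. We ask how many independent effects one group can have on another, and whether this number can be read off from the pattern of what the agents care about.

Let the agents form the set $N=\{1,\dots,n\}$, and let programs be vectors $x\in\mathbb R^m$. Agent $i$ cares only about the projection of $x$ on a subspace $A_i$, his *affective space*. We call this projection his *outcome*, and the value of his objective his *level*. Write $A_S=\sum_{i\in S}A_i$ and $\bar S=N\setminus S$, and put

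$$c(S)=\dim(A_S\cap A_{\bar S}).$$

Walker's main result (his Theorems 4.1 and 4.2) says that $j$ is unable to change the outcome of $k$ if and only if $c(S)=0$ for some set $S$ containing $j$ but not $k$.

Two examples show what this leaves open. In an exchange economy with fixed totals of $\ell$ goods, everyone can affect everyone. A coalition, however, reaches the outsiders only through the total bundle it leaves to them, so it has at most $\ell$ independent effects on them, whatever its size.

Next take $t\ge3$ couples. Each couple shares two household goods of its own, and all $2t$ agents care about one public good. Again everyone can affect everyone. With $2t$ agents and $2t+1$ variables one might expect the welfare weights to trace out a Pareto frontier of dimension $2t-1$. Its generic dimension is $t+1$. The obstruction becomes visible only when the agents are divided into more than two groups.

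We show that such divisions account for all the obstructions. For a partition $\mathcal P$ of $N$, let $c(\mathcal P)$ be the codimension of the space spanned by those variations of the program that are noticed within a single block only. In Walker's quadratic model, at almost every profile, the derivative of the levels of a group $K$ with respect to the welfare weights of a group $J$ has rank

$$\min_{\mathcal P}\Big\{c(\mathcal P)+\sum_{B\in\mathcal P}\min\big(|B\cap J|,\ |B\cap K|,\ |B|-1\big)\Big\},$$

and at no profile is the rank larger. For disjoint $J$ and $K$ this number equals

$$\min_{S\subseteq N}\big\{c(S)+|J\setminus S|+|K\cap S|\big\}.$$

Theorem 4.1 gives one formula covering weights and linear terms as causes, and levels and outcomes as effects. Walker's theorem is the case of two single agents and rank zero. Even there we obtain more: at almost every profile, a change in the weight of $j$ alone changes the utility level of every other agent inseparable from him. For the effect of one agent's linear term on another's outcome, we also show that the rank bound and a symmetry condition account for every polynomial identity the effect obeys (Theorem 4.3).

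We then drop the linearity of the feasible set. On a closed smooth feasible manifold, curvature transmits effects that the linearized problem does not have. Theorem 5.1 counts them, for linear terms and outcomes of disjoint groups. If the manifold is connected and real-analytic, one agent can affect another unless the whole feasible set is a Cartesian product separating them (Theorem 5.2).

Hurwicz and Walker (1990) used indecomposability to prove that continuous dominant-strategy mechanisms are generically nonoptimal. The signs and relative sizes of effects between scalar variables were studied by Granot and Veinott (1985) and by Gautier, Granot and Zheng (1998). The generic study of Pareto sets goes back to Smale (1973).

The closest results on ranks come from outside economics. They include Tutte's (1965) linking theorem and Oum's (2012) extension of it to symmetric and skew-symmetric matrices, Lovász's (1989) theorem on spaces spanned by rank-one matrices, and the theory of mixed matrices (Murota, 2000). Related formulas for blocks of inverse matrices are the trek separation theorem of Sullivant, Talaska and Draisma (2010) and the linear Menger theorem of Weaver (2026). Our Theorem 2.1 is a variant of Lovász's theorem, and we regard it as essentially known. It settles the linear model as long as only linear terms and outcomes are involved.

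Weights and levels require more. They act through the agents' gradients, which are tied together by the first-order condition, so the matrices that arise do not in general range over a space spanned by rank-one matrices. Theorem 3.1 deals with this constraint. It is closely related to Li's (2018) formula for the dimension of the image of a projective space under several linear projections. To our knowledge the resulting rank formula and Theorems 4.3, 5.1 and 5.2 are new. None of the results just cited is needed in the proofs.

Section 1 sets out the model. Section 2 varies the Hessians with the gradients held fixed, and Section 3 varies the gradients. Section 4 combines the two to prove the main theorem. Section 5 treats curved feasible sets, and Section 6 applies the main theorem to finite changes. Three elementary facts about ranks are collected in Appendix A.

## 1. The affective structure and its conflicts

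Subspaces $A_1,\dots,A_n$ spanning $\mathbb R^m$ are given. As in Walker (1989), a *profile* consists of functions

$$u_i(x)=\tfrac12x^tQ^ix+b^i\cdot x,$$

where $b^i\in A_i$ and $Q^i$ is *admissible*, that is, symmetric and positive semidefinite with column space $A_i$. We keep his convention of calling the $u_i$ utilities while minimizing their sum. The matrix $Q=\sum_iQ^i$ is positive definite, and the optimum is $x^*=-Q^{-1}\sum_ib^i$.

Let $\mathcal S_i$ be the vector space of symmetric matrices whose column space is contained in $A_i$. The admissible matrices form an open convex cone in $\mathcal S_i$. Throughout, "almost every" refers to a set containing an open set whose complement has measure zero.

The gradients $p_i=\nabla u_i(x^*)$ form an element $p$ of

$$W=\Big\{(q_1,\dots,q_n)\in\prod_iA_i:\ \sum_iq_i=0\Big\}.$$

**Remark 1.1.** The admissible matrices $Q^i$, the optimum $x^*\in\mathbb R^m$ and the gradients $p\in W$ are independent smooth coordinates on the space of profiles. The profile is recovered from them by $b^i=p_i-Q^ix^*$.

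We consider two changes in $u_j$. A *tilt* adds $\varepsilon\,a\cdot x$ with $a\in A_j$, and moves the optimum at the rate $-Q^{-1}a$. A *reweighting* multiplies $u_j$ by $1+\varepsilon$, and moves the optimum at the rate $-Q^{-1}p_j$. If the optimum moves at the rate $z$, the change in the outcome of $k$ is recorded by the numbers $a\cdot z$ for $a\in A_k$, and his level changes at the rate $p_k\cdot z$. Levels are always measured with the unperturbed utility functions.

For a matrix $M$ and subspaces $U,V$, let $\operatorname{rk}(M;U,V)$ be the rank of the bilinear form $v^tMw$ on $U\times V$.

**Definition 1.1.** A *panel* is a pair $\mathbf J=(J_1,J_0)$ of subsets of $N$. Put

$$U_{\mathbf J}=A_{J_1}+\operatorname{span}\{p_j:j\in J_0\}.$$

For two panels $\mathbf J$ and $\mathbf K$, put $\rho(\mathbf J,\mathbf K)=\operatorname{rk}(Q^{-1};U_{\mathbf J},U_{\mathbf K})$.

Thus $\rho(\mathbf J,\mathbf K)$ is the rank of the derivative of the outcomes of $K_1$ and the levels of $K_0$ with respect to the tilts of $J_1$ and the weights of $J_0$. In Walker's terminology, $j$ *can affect* $k$ if $\operatorname{rk}(Q^{-1};A_j,A_k)>0$ at some profile.

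**Definition 1.2.** The space of *private variations* of a set $B\subseteq N$ is $T_B=(A_{\bar B})^\perp$. Its dimension is $\tau(B)$. The *conflict* of a partition $\mathcal P$ of $N$ is

$$c(\mathcal P)=m-\sum_{B\in\mathcal P}\tau(B).$$

Blocks of partitions are nonempty. Note that $T_\emptyset=\{0\}$ and that $c(S)=m-\tau(S)-\tau(\bar S)$.

**Remark 1.2.** If $\mathcal P$ is a partition of $S$, the sum of the spaces $T_B$, $B\in\mathcal P$, is direct and is contained in $T_S$. Indeed, suppose $\sum_Bz_B=0$ with $z_B\in T_B$. Then $z_B$ is orthogonal to $A_{\bar B}$ by definition, and to $A_B$ because all the other summands are. Hence $z_B=0$.

Distinct agents $j$ and $k$ are *separable* if they lie in different blocks of a partition whose spaces $A_B$ have direct sum. Equivalently, $c(S)=0$ for some $S$ with $j\in S$ and $k\notin S$.

## 2. Varying the Hessians

Fix subspaces $U,V$ of $\mathbb R^m$ and a symmetric matrix $H$. The matrix $H$ will be zero in Section 4 and will represent curvature in Section 5. Let $\Omega$ be the set of tuples $(Q^i)\in\prod_i\mathcal S_i$ for which

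$$Q=H+\sum_iQ^i$$

is positive definite. This set is nonempty, open and convex. For $S\subseteq N$ put $Y_S=T_{\bar S}\cap U^\perp$ and $Y'_S=T_S\cap V^\perp$, and define

$$\mu(S)=m-\dim Y_S-\dim Y'_S+\operatorname{rk}(H;Y_S,Y'_S).\tag{2.1}$$

**Theorem 2.1.** *At every point of $\Omega$, and for every $S$,*

$$\mu(S)=\operatorname{rk}(Q^{-1};\,U+A_S,\ V+A_{\bar S}).\tag{2.2}$$

*Consequently $\operatorname{rk}(Q^{-1};U,V)\le\min_S\mu(S)$ on $\Omega$. Equality holds at almost every point of $\Omega$.*

**Proof.** We have $Y_S=(U+A_S)^\perp$ and $Y'_S=(V+A_{\bar S})^\perp$. The matrix $Q^i$ annihilates $Y_S$ if $i\in S$, and annihilates $Y'_S$ otherwise. So $Q$ and $H$ define the same form on $Y_S\times Y'_S$, and Lemma A.3 gives (2.2). The inequality follows.

By Lemma A.1, almost every point of $\Omega$ maximizes $\operatorname{rk}(Q^{-1};U',V')$ simultaneously for the finitely many pairs $U'=U+A_S$, $V'=V+A_{S'}$, where $S,S'\subseteq N$. Fix such a point. We claim that for any such pair and any agent $i$, the space $A_i$ can be added to at least one of $U'$ and $V'$ without raising the rank.

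Suppose not. Since adding $A_i$ to $V'$ raises the rank, it shrinks the kernel of the form in $U'$. So there is $v\in U'$ such that $Q^{-1}v$ is orthogonal to $V'$ but has a nonzero projection $a$ on $A_i$. Likewise there is $w\in V'$ such that $Q^{-1}w$ is orthogonal to $U'$ but has a nonzero projection $e$ on $A_i$. Move $Q^i$ in the direction $\Delta=ae^t+ea^t\in\mathcal S_i$. The derivative of $v^tQ^{-1}w$ is

$$-(Q^{-1}v)^t\Delta\,(Q^{-1}w)=-|a|^2|e|^2-(a\cdot e)^2\ne0.$$

But $v$ and $w$ lie in the two kernels of a form of maximal rank, so this contradicts Lemma A.2. The claim is proved.

Start with $(U,V)$ and apply the claim to agents $1,\dots,n$ in turn. We arrive at a pair $(U+A_S,V+A_{\bar S})$ with the original rank, and (2.2) completes the proof. □

## 3. Varying the gradients

When $H=0$, $U=U_{\mathbf J}$ and $V=U_{\mathbf K}$, formula (2.1) involves only spaces of the form

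$$Z_{\mathbf J}(S)=T_S\cap U_{\mathbf J}^\perp .$$

These depend on $p$, and we now find their generic dimensions. For nonempty $B\subseteq N$ define

$$h_{\mathbf J}(B)=\begin{cases}\tau(B)&\text{if }B\cap J_1\ne\emptyset,\\ \min(|B\cap J_0|,\ |B|-1)&\text{otherwise.}\end{cases}\tag{3.1}$$

The term $|B|-1$ expresses optimality: a variation noticed only within $B$ has no first-order effect on the sum of the levels in $B$.

**Theorem 3.1.** *For every $p\in W$ and every $S\subseteq N$,*

$$\dim Z_{\mathbf J}(S)\ \ge\ \max_{\mathcal P}\sum_{B\in\mathcal P}\big(\tau(B)-h_{\mathbf J}(B)\big),\tag{3.2}$$

*where $\mathcal P$ ranges over the partitions of $S$. Equality holds for almost every $p\in W$.*

**Proof.** We omit the subscript $\mathbf J$. First we show that $\dim Z(B)\ge\tau(B)-h(B)$ for nonempty $B$. This is trivial if $B$ meets $J_1$. Otherwise $Z(B)$ is cut out of $T_B$ by the functionals $p_i$, $i\in B\cap J_0$. At most $|B|-1$ of these are independent on $T_B$, because $\sum_{i\in B}p_i=-\sum_{i\notin B}p_i$ vanishes there. This proves the bound for $B$, and Remark 1.2 then gives (3.2).

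By Lemma A.1, almost every $p$ minimizes $\dim Z(S)$ for all $S$ at once. Fix such a $p$. We show by induction on $|S|$ that some partition $\mathcal P$ of $S$ satisfies

$$\dim Z(S)\le\sum_{B\in\mathcal P}\big(\tau(B)-h(B)\big).\tag{3.3}$$

For $S=\emptyset$ both sides are zero. If $S$ meets $J_1$, then $Z(S)=Z(S\setminus J_1)$. In that case take the partition of $S\setminus J_1$ supplied by induction, and adjoin the block $S\cap J_1$, whose term is zero.

Now let $S$ be nonempty and disjoint from $J_1$, and put $F=S\cap J_0$. Identify $\mathbb R^F$ with the vectors in $\mathbb R^N$ that vanish outside $F$. For $q\in W$ consider the bilinear form

$$\beta_q(\gamma,z)=\sum_{i\in N}\gamma_i\,(q_i\cdot z),\qquad \gamma\in\mathbb R^F,\ z\in T_S.$$

The kernel of $\beta_p$ in $T_S$ is $Z(S)$. Let $C$ be its kernel in $\mathbb R^F$. By the choice of $p$, the form $\beta_p$ has maximal rank among the forms $\beta_q$. Lemma A.2, applied to $\beta_p+\varepsilon\beta_q$, gives

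$$\beta_q(\gamma,z)=0\qquad\text{for all }q\in W,\ \gamma\in C,\ z\in Z(S).\tag{3.4}$$

*Case 1: every $\gamma\in C$ is constant on $S$.* Then $C=\{0\}$ if $F\ne S$, and $\dim C\le1$ if $F=S$. In either event $\beta_p$ has rank at least $h(S)$. So (3.3) holds for the partition $\{S\}$.

*Case 2: some $\gamma\in C$ is not constant on $S$.* Let $z\in Z(S)$. By (3.4), the functional $q\mapsto\sum_i\gamma_i(q_i\cdot z)$ on $\prod_iA_i$ vanishes on $W$. Now $W$ is the kernel of the surjection $q\mapsto\sum_iq_i$ onto $\mathbb R^m$, so the functional factors through this surjection. Hence there is a unique vector $\Gamma z\in\mathbb R^m$ such that

$$a\cdot\Gamma z=\gamma_i\,(a\cdot z)\qquad\text{for all }i\in N,\ a\in A_i.\tag{3.5}$$

Uniqueness makes $\Gamma$ linear. By (3.5), $\Gamma z$ is orthogonal to $A_i$ for $i\notin S$ and to $p_i$ for $i\in F$. Thus $\Gamma$ maps $Z(S)$ into itself. We may therefore iterate (3.5), and for every polynomial $f$ we obtain

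$$a\cdot f(\Gamma)z=f(\gamma_i)\,(a\cdot z)\qquad\text{for all }i\in N,\ a\in A_i.\tag{3.6}$$

Let $S_1,\dots,S_r$, with $r\ge2$, be the level sets of $\gamma$ in $S$. Let $f_1,\dots,f_r$ be the Lagrange interpolation polynomials for the corresponding values of $\gamma$, so that $\sum_sf_s=1$. By (3.6), the vector $f_s(\Gamma)z\in Z(S)$ is orthogonal to $A_i$ for every $i\notin S_s$. It therefore belongs to $Z(S_s)$. Since $z=\sum_sf_s(\Gamma)z$, we have

$$Z(S)=Z(S_1)+\dots+Z(S_r).$$

Apply the induction hypothesis to each $S_s$, and take the union of the resulting partitions. This gives (3.3). □

## 4. Conflict and affectability

We can now prove the main result. The two panels in it are arbitrary and may overlap.

**Theorem 4.1.** *For panels $\mathbf J$ and $\mathbf K$ put*

$$\rho^*(\mathbf J,\mathbf K)=\min_{\mathcal P}\Big\{c(\mathcal P)+\sum_{B\in\mathcal P}\min\big(h_{\mathbf J}(B),h_{\mathbf K}(B)\big)\Big\},\tag{4.1}$$

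*where $\mathcal P$ ranges over the partitions of $N$. Then $\rho(\mathbf J,\mathbf K)\le\rho^*(\mathbf J,\mathbf K)$ at every profile. At almost every profile, equality holds for all pairs of panels simultaneously.*

**Proof.** Use the coordinates of Remark 1.1, and fix $p\in W$. With $H=0$, the admissible tuples form a nonempty open subset of $\Omega$. By Theorem 2.1, the largest value of $\rho(\mathbf J,\mathbf K)$ over these tuples is

$$m-\max_{S\subseteq N}\big\{\dim Z_{\mathbf J}(\bar S)+\dim Z_{\mathbf K}(S)\big\}.\tag{4.2}$$

Apply Theorem 3.1 to both dimensions. To choose $S$ together with partitions of $\bar S$ and $S$ is to choose a partition $\mathcal P$ of $N$ and a label $\lambda(B)$, either $\mathbf J$ or $\mathbf K$, for each block. So (4.2) is at most

$$\min_{\mathcal P,\lambda}\Big\{m-\sum_{B\in\mathcal P}\big(\tau(B)-h_{\lambda(B)}(B)\big)\Big\},\tag{4.3}$$

with equality for almost every $p$. Minimizing over the labels turns (4.3) into (4.1).

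Hence $\rho^*$ is the maximum of $\rho$ over all profiles. Since $\rho$ is the rank of a matrix depending analytically on the profile, Lemma A.1 shows that the maximum is attained almost everywhere. There are only finitely many pairs of panels. □

When the two panels have no agent in common, two blocks are enough.

**Theorem 4.2.** *If $J=J_0\cup J_1$ and $K=K_0\cup K_1$ are disjoint, then*

$$\rho^*(\mathbf J,\mathbf K)=\min_{J_1\subseteq S\subseteq N\setminus K_1}\big\{c(S)+|J_0\setminus S|+|K_0\cap S|\big\}.\tag{4.4}$$

**Proof.** Given $S$ as in (4.4), label $S$ with $\mathbf K$ and $\bar S$ with $\mathbf J$, discarding either set if it is empty. This shows that (4.3) is at most the right side of (4.4).

Conversely, take an optimal labelled partition in (4.3). We modify it in two steps, neither of which increases its value.

First, suppose a block labelled $\mathbf J$ meets $J_1$, or a block labelled $\mathbf K$ meets $K_1$. Its term $\tau-h$ is zero. Split it into singletons, labelling those in $J$ with $\mathbf K$ and the others with $\mathbf J$. Each new block has $h=0$, and so has a nonnegative term.

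Second, give the label $\mathbf K$ to every block contained in $J_0$, and the label $\mathbf J$ to every block contained in $K_0$. These blocks then have $h=0$.

Now every block labelled $\mathbf J$ misses $J_1$ and is not contained in $J_0$. It therefore has $h_{\mathbf J}(B)=|B\cap J_0|$. The corresponding statement holds for $\mathbf K$. Let $S$ be the union of the blocks labelled $\mathbf K$. Then $J_1\subseteq S\subseteq N\setminus K_1$, and by Remark 1.2 the value of the labelled partition is at least

$$m-\tau(S)-\tau(\bar S)+|J_0\setminus S|+|K_0\cap S|.\qquad\square$$

Walker's theorem follows, in a form that concerns utility levels and uses only a change of weight.

**Corollary 4.1.** *Separable agents cannot affect one another. At almost every profile, for all distinct inseparable agents $j$ and $k$, a reweighting of $j$ changes the level of $k$ at a nonzero rate. In particular, inseparable agents can affect one another.*

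**Proof.** For the first statement apply Theorem 4.1 and (4.4) to the panels $(\{j\},\emptyset)$ and $(\{k\},\emptyset)$. For the second, use $(\emptyset,\{j\})$ and $(\emptyset,\{k\})$. The minimum in (4.4) then vanishes only if some $S$ has $c(S)=0$, $j\in S$ and $k\notin S$. □

The entire first-order effect of the tilts of $j$ on the outcome of $k$ is described by the restriction $R$ of the form $Q^{-1}$ to $A_j\times A_k$. Besides the rank bound, $R$ obeys a condition of the Slutsky type: it is symmetric and positive definite on $A_j\cap A_k$. The structure imposes no further equations on it.

**Theorem 4.3.** *Let $j\ne k$ and $\kappa=\min\{c(S):j\in S,\ k\notin S\}$. Let $\mathcal V$ be the set of bilinear forms on $A_j\times A_k$ that have rank at most $\kappa$ and are symmetric and positive definite on $A_j\cap A_k$. The forms $R$ arising from profiles lie in $\mathcal V$ and include a nonempty relatively open subset of $\mathcal V$. Every polynomial that vanishes on all of them vanishes on $\mathcal V$.*

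**Proof.** Theorems 4.1 and 4.2 show that $R\in\mathcal V$, and that $R$ has rank $\kappa$ at some profile. Let $m_j,m_k,d$ be the dimensions of $A_j$, $A_k$ and $A_j\cap A_k$. Then $d\le\kappa\le\min(m_j,m_k)$.

Choose bases of $A_j$ and $A_k$ that begin with a common basis of the intersection. In these bases $\mathcal V$ consists of the matrices

$$\begin{pmatrix}P&B\\ C&CP^{-1}B+M\end{pmatrix},$$

where $P$ is symmetric positive definite of order $d$, the blocks $B$ and $C$ are arbitrary, and $M$ has rank at most $\kappa-d$. Write $M$ as a product of two matrices with inner dimension $\kappa-d$. This exhibits $\mathcal V$ as the image of a connected open set under an analytic map. Hence a polynomial that vanishes on a nonempty relatively open subset of $\mathcal V$ vanishes on $\mathcal V$.

The same description shows that the forms of rank exactly $\kappa$ make up a relatively open subset $\mathcal V^\circ$, which is a manifold of dimension

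$$e=\kappa(m_j+m_k-\kappa)-\binom d2 .$$

Near a profile at which $R$ has rank $\kappa$, the map $(Q^i)\mapsto R$ takes values in $\mathcal V^\circ$. It therefore suffices to find such a profile at which the derivative of this map has rank at least $e$.

Start with any profile at which $R$ has rank $\kappa$, and use the inner product $\langle v,w\rangle=v^tQ^{-1}w$. The singular value decomposition gives orthonormal bases $(a_r)$ of $A_j$ and $(a'_s)$ of $A_k$ in which $R$ is a rectangular diagonal matrix $\Sigma$. Its nonzero entries are the cosines

$$1=\sigma_1=\dots=\sigma_d>\sigma_{d+1}\ge\dots\ge\sigma_\kappa>0 .$$

Add $\sum_{d<r\le\kappa}t_ra_ra_r^t$ to $Q^j$, where $t_r\ge0$. This preserves admissibility, and the inner product becomes

$$\langle v,w\rangle-\sum_{d<r\le\kappa}\frac{t_r}{1+t_r}\langle v,a_r\rangle\langle a_r,w\rangle .$$

All orthogonality relations among the basis vectors persist. After the vectors are normalized again, $\sigma_r$ is replaced by $\sigma_r/\sqrt{1+t_r(1-\sigma_r^2)}$. We may thus assume that $\sigma_{d+1},\dots,\sigma_\kappa$ are distinct.

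Now vary $Q^j$ in the direction $\sum L_{rs}a_ra_s^t$ and $Q^k$ in the direction $\sum L'_{rs}a'_r(a'_s)^t$, where $L$ and $L'$ are arbitrary symmetric matrices. The derivative of $R$ is $-(L\Sigma+\Sigma L')$. For $r,s\le\kappa$, the $(r,s)$ and $(s,r)$ entries of $L\Sigma+\Sigma L'$ are

$$\sigma_sL_{rs}+\sigma_rL'_{rs}\qquad\text{and}\qquad\sigma_rL_{rs}+\sigma_sL'_{rs}.$$

If $r\ne s$, these two entries can be prescribed independently unless $r,s\le d$, in which case they take an arbitrary common value. The first $\kappa$ diagonal entries are arbitrary, and so are the entries with exactly one index above $\kappa$. Different unordered pairs $\{r,s\}$ involve different variables. These variations therefore span a space of dimension

$$m_jm_k-(m_j-\kappa)(m_k-\kappa)-\binom d2=e.\qquad\square$$

## 5. Curved feasible sets

So far the feasible lists of outcomes have formed a linear subspace of $\prod_iA_i$. With a nonlinear technology they need not do so. In this section the outcome $y_i$ of agent $i$ lies in a Euclidean space $E_i$. The feasible set $X\subseteq\prod_iE_i$ is a smooth embedded submanifold of dimension $m$, without boundary, and closed as a subset.

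A profile now consists of quadratic functions $u_i(y_i)$ with positive definite Hessians $D^i$. It is *regular* if $\sum_iu_i$ has a unique minimizer $y$ on $X$ and this minimum is nondegenerate. At a regular profile the optimum depends smoothly on the profile, because coercivity keeps the minimizers of nearby profiles near $y$, where the Implicit Function Theorem applies. A tilt of $j$ adds a linear function of $y_j$ to $u_j$.

The vector $\nu=(\nabla u_i(y_i))_{i\in N}$ is normal to $X$ at $y$. We call any pair $(y,\nu)$, with $y\in X$ and $\nu$ normal to $X$ at $y$, a *state*.

**Lemma 5.1.** *For each state $(y,\nu)$ there is $\theta>0$ with the following property. Every profile with $\nabla u_i(y_i)=\nu_i$ and with $D^i-\theta I$ positive definite for all $i$ is regular and has optimum $y$.*

**Proof.** There is a constant $C$ such that $|\nu\cdot(y'-y)|\le C|y'-y|^2$ for all $y'\in X$. Near $y$ this follows from Taylor's theorem, since $\nu$ is normal. Away from $y$ it follows from the Cauchy–Schwarz inequality. With $\theta=2C+2$, the objective at $y'$ exceeds its value at $y$ by at least $|y'-y|^2$. □

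Fix a state, and a local parametrization $g=(g_1,\dots,g_n)$ of $X$ with $g(0)=y$. Let $G_i$ be the derivative of $g_i$ at $0$, and let $A_i$ be the column space of $G_i^t$. These spaces span $\mathbb R^m$, and they define $T_S$ and $c(S)$ at the point $y$. Put $p_i=G_i^t\nu_i$, and let $H$ be the Hessian of $\nu\cdot g$ at $0$. This is the second fundamental form of $X$ in the direction $\nu$.

The Hessian of $\sum_iu_i\circ g_i$ at $0$ is

$$Q=H+\sum_iQ^i,\qquad Q^i=G_i^tD^iG_i .$$

With this $Q$, first-order effects are computed exactly as in Section 1. The linear map $D^i\mapsto Q^i$ takes the symmetric matrices onto $\mathcal S_i$. So by Lemma 5.1 the regular profiles with a given state produce a subset of $\Omega$ with nonempty interior, and the bound of Theorem 2.1 is attained among them.

**Definition 5.1.** The *second-order conflict* of $S$ at the state $(y,\nu)$ is

$$\hat c_{y,\nu}(S)=c(S)+\operatorname{rk}(H;T_S,T_{\bar S}).$$

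Its maximum over all states is denoted $\hat c(S)$.

By (2.2) with $U=V=\{0\}$,

$$\hat c_{y,\nu}(S)=\operatorname{rk}(Q^{-1};A_S,A_{\bar S})\tag{5.1}$$

throughout $\Omega$. At a regular profile this is the rank of the effect of the tilts of $S$ on the outcomes of $\bar S$. In particular it does not depend on the parametrization.

**Theorem 5.1.** *Let $J$ and $K$ be disjoint, and consider the rank of the first-order effect of the tilts of $J$ on the outcomes of $K$.*

*(a) Its maximum over the regular profiles with state $(y,\nu)$ is $\min_{J\subseteq S\subseteq N\setminus K}\hat c_{y,\nu}(S)$.*

*(b) Suppose $X$ is connected and real-analytic. Then $\hat c_{y,\nu}=\hat c$ at almost every state, and the maximum of the rank over all regular profiles is $\min_{J\subseteq S\subseteq N\setminus K}\hat c(S)$.*

**Proof.** (a) Apply Theorem 2.1 with $U=A_J$ and $V=A_K$. Replacing $S$ by $(S\cup J)\setminus K$ enlarges neither space in (2.2). So the minimum may be restricted to sets with $J\subseteq S\subseteq N\setminus K$. For these, $\mu(S)=\hat c_{y,\nu}(S)$ by (5.1).

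(b) The states form a connected analytic manifold, the normal bundle of $X$. Near a given state, use one analytic parametrization and put $D^i=\theta I$, with $\theta$ so large that $Q$ is positive definite nearby. Then (5.1) expresses $\hat c_{y,\nu}(S)$ locally as the rank of the analytic block matrix $(G_iQ^{-1}G_l^t)_{i\in S,\,l\notin S}$. By Lemma A.1, almost every state maximizes $\hat c_{y,\nu}(S)$ for all $S$ at once. Now apply (a). □

**Example.** Let $n=2$, $E_1=E_2=\mathbb R^\ell$ with $\ell\ge2$, and $X=\{y:y_1\cdot y_2=1\}$. There is one constraint, and $c(\{1\})=1$ everywhere. The private variations of agents 1 and 2 are identified with $y_2^\perp$ and $y_1^\perp$. For $\nu\neq0$, the form $H$ on $y_2^\perp\times y_1^\perp$ is a nonzero multiple of the scalar product. It is nondegenerate because $y_1\cdot y_2\ne0$. Hence $\hat c(\{1\})=\ell$. Agent 1 has $\ell$ independent effects on agent 2, although the linearized constraint would allow only one.

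Write $\pi_S$ for the projection on $\prod_{i\in S}E_i$. We say that $X$ *splits along* $S$ if $X=\pi_S(X)\times\pi_{\bar S}(X)$. For linear $X$ this says that $c(S)=0$, so the next theorem contains Walker's. It rests on the following lemma, whose proof we give after the theorem.

**Lemma 5.2.** *If $X$ is connected and real-analytic, and $c(S)=0$ at every point of $X$, then $X$ splits along $S$.*

**Theorem 5.2.** *Let $X$ be closed, connected and real-analytic, and let $j\ne k$. The following are equivalent.*

*(a) $X$ splits along no set $S$ with $j\in S$ and $k\notin S$.*

*(b) At some regular profile, a tilt of $j$ changes the outcome of $k$ at a nonzero rate.*

*(c) At some regular profile, a reweighting of $j$ changes the level of $k$ at a nonzero rate.*

**Proof.** Since $p_j\in A_j$ and $p_k\in A_k$, (c) implies (b). If $X$ splits along $S$, the outcomes of $S$ and of $\bar S$ solve separate minimization problems. So (b) implies (a).

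Assume (a). We first show that $p_k\ne0$ at some state. Since $X$ does not split along $\{k\}$, Lemma 5.2 gives a point at which $A_k\cap A_{N\setminus\{k\}}$ contains a vector $a\ne0$. Write

$$a=G_k^t\nu_k=-\sum_{i\ne k}G_i^t\nu_i .$$

Then $\nu$ is normal to $X$, and $p_k=a$. By Lemma A.1, $p_k\ne0$ at almost every state. The same holds for $p_j$. Using Theorem 5.1(b), choose a state at which $p_j\ne0$, $p_k\ne0$ and $\hat c_{y,\nu}=\hat c$.

Apply Theorem 2.1 with $U=\mathbb Rp_j$ and $V=\mathbb Rp_k$. If (c) fails, then $\mu(S)=0$ for some $S$. By (2.2) and (5.1), $\hat c(S)=0$. Hence $c(S)=0$ everywhere, and $X$ splits along $S$. By (a), agents $j$ and $k$ lie on the same side.

If both lie in $S$, then $p_k$ belongs to both $U+A_S$ and $V+A_{\bar S}$. If both lie in $\bar S$, then $p_j$ does. Since $Q^{-1}$ is positive definite, (2.2) gives $\mu(S)\ge1$ in either case. This is a contradiction. □

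**Proof of Lemma 5.2.** The maps $\pi_S$ and $\pi_{\bar S}$, restricted to $X$, have ranks $\dim A_S$ and $\dim A_{\bar S}$. These ranks are lower semicontinuous and have the constant sum $m$, so they are locally constant.

Fix $y\in X$. By the constant rank theorem, a small neighborhood $O$ of $y$ in $X$ projects into submanifolds $M_1$ and $M_2$ whose dimensions add to $m$. Thus $O$ is an $m$-dimensional submanifold of the $m$-dimensional manifold $M_1\times M_2$, and is open in it. It follows that the analytic map

$$\psi:X\times X\to\prod_iE_i,\qquad\psi(y',y'')=(\pi_Sy',\pi_{\bar S}y''),$$

sends a neighborhood of $(y,y)$ into $X$.

So the interior of $\psi^{-1}(X)$ is nonempty. We show that it is closed. Let $z$ be a limit point of it. Then $\psi(z)\in X$, because $X$ is closed. Near $\psi(z)$, the set $X$ is the zero set of an analytic map $F$. On a connected neighborhood of $z$, the analytic map $F\circ\psi$ vanishes on a nonempty open set, and hence identically. Thus $z$ is an interior point of $\psi^{-1}(X)$.

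Since $X\times X$ is connected, $\psi(X\times X)\subseteq X$. This says that $X$ splits along $S$. □

**Remark 5.1.** Analyticity cannot be weakened to smoothness in Theorem 5.2. Let $f(s)=e^{-1/s}$ for $s>0$ and $f(s)=0$ otherwise. Take three agents with scalar outcomes, and let

$$X=\{(f(s),f(-s),s):s\in\mathbb R\}.$$

At each point $G_1=0$ or $G_2=0$, so agents 1 and 2 have no first-order effect on each other. But $y_1$ and $y_2$ are nonconstant functions of $y_3$ on $X$. Hence $X$ splits along neither $\{1\}$ nor $\{1,3\}$.

For weights and levels of larger groups on a curved set, Theorem 2.1 still gives the exact maximal rank at each state. We do not have a formula that eliminates the gradients in that setting, as (4.1) does in the linear one.

## 6. An application to manipulation and to Pareto frontiers

We return to the model of Section 1. Because the bound in Theorem 4.1 holds at every profile, it also controls finite changes.

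Fix a profile and disjoint sets $J$ and $K$. Let each $j\in J$ report any differentiable convex function of his own outcome, while the other agents report truthfully. The *manipulation set* consists of the vectors $(u_k(x))_{k\in K}$, where $x$ minimizes the sum of some such list of reports. By the *Pareto frontier* we mean the set of vectors $(u_i(x))_{i\in N}$, where $x$ minimizes $\sum_iw_iu_i$ for some strictly positive weights.

**Theorem 6.1.** *Both sets are semialgebraic. Their dimensions are at most*

$$\min_{S\supseteq J}\{c(S)+|K\cap S|\}\qquad\text{and}\qquad\min_{\mathcal P}\{c(\mathcal P)+n-|\mathcal P|\},$$

*respectively, with equality at almost every profile.*

**Proof.** We use the standard fact that the image of an open semialgebraic set under a rational map without poles on it is semialgebraic, with dimension equal to the largest rank of the derivative.

The gradient of any report of $j$ lies in $A_j$. So if $x$ is optimal for some reports, then $\sum_{i\notin J}\nabla u_i(x)\in A_J$, and therefore

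$$Q(x-x^*)=\sum_{i\in N}\nabla u_i(x)\in A_J .$$

Every such $x$ can be obtained by tilts of $J$. The manipulation set is thus the image of $A_J$ under the polynomial map $a\mapsto(u_k(x^*-Q^{-1}a))_{k\in K}$. At each point, the rank of its derivative is $\rho((J,\emptyset),(\emptyset,K))$ at a tilted profile. Theorems 4.1 and 4.2 give the bound everywhere, and equality at $a=0$ for almost every profile.

The Pareto frontier is the image of the positive orthant under a rational map. At $w$, the rank of its derivative is $\rho((\emptyset,N),(\emptyset,N))$ at the profile $(w_iu_i)$, since positive rescaling of rows and columns does not change rank. Apply Theorem 4.1 in the same way, noting that $h(B)=|B|-1$ for this panel. □

The first formula yields a condition like the one in Hall's marriage theorem. At almost every profile, a coalition $J$ can move the levels of the outsiders $K$ independently of one another, near their initial values, if and only if

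$$c(B)\ge|B\cap K|\qquad\text{for every }B\subseteq N\setminus J .$$

In the exchange economy of the Introduction, $m=(n-1)\ell$ and $\tau(B)=(|B|-1)\ell$ for nonempty $B$. So $c(S)=\ell$ for every nonempty proper subset $S$. The manipulation set of any nonempty coalition has generic dimension $\min(\ell,|K|)$, and a single agent already attains this number. The Pareto frontier has generic dimension $n-1$.

In the economy of $t$ couples, $m=2t+1$. The quantity to be minimized for the frontier is

$$m-\sum_{B\in\mathcal P}\big(\tau(B)-|B|+1\big).$$

A proper subset $B$ consisting of $r$ whole couples and $s$ further agents has $\tau(B)=2r$, so its term is $1-s$. This is positive only when $B$ is a union of couples. The partition into couples therefore gives $t+1$, and no nontrivial partition gives less. The trivial partition gives $2t-1$, and every partition into two blocks gives at least $2t-1$. Thus the frontier has generic dimension $t+1$, and the partitions in Theorem 4.1 cannot in general be restricted to two blocks.

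## Appendix A

The following facts are standard. The second goes back at least to Flanders (1962), and the third is a form of the nullity theorem (Fiedler and Markham, 1986).

**Lemma A.1.** *Let $r$ be a function on a connected analytic manifold which, near each point, is the rank of an analytic matrix function. Then $r$ attains its maximum on an open set whose complement has measure zero.*

**Proof.** On a connected neighborhood carrying such a matrix, take a minor of largest order that is not identically zero. It vanishes only on a set of measure zero. So $r$ equals its maximum over the neighborhood outside a null set. Overlapping neighborhoods must have the same maximum, and by connectedness all of them do. The set on which the maximum is attained is open, since rank is lower semicontinuous. □

**Lemma A.2.** *Let $M(\varepsilon)$ be a differentiable family of matrices with $\operatorname{rank}M(\varepsilon)\le\operatorname{rank}M(0)$ for small $\varepsilon$. If $v^tM(0)=0$ and $M(0)w=0$, then $v^tM'(0)w=0$.*

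**Proof.** We may assume that $v$ and $w$ are nonzero. Let $r$ be the rank of $M(0)$. Choose bases on the two sides in which $M(0)$ is $I_r$ bordered by zeros, and in which $v$ and $w$ are the $(r+1)$st basis vectors. The leading minor of order $r+1$ of $M(\varepsilon)$ is then $\varepsilon\,v^tM'(0)w+o(\varepsilon)$. It vanishes for all small $\varepsilon$. □

**Lemma A.3.** *If $Q$ is symmetric and nonsingular of order $m$, then for all subspaces $U,V$,*

$$\operatorname{rk}(Q^{-1};U,V)=m-\dim U^\perp-\dim V^\perp+\operatorname{rk}(Q;U^\perp,V^\perp).$$

**Proof.** The kernel of the first form in $U$ is $U\cap QV^\perp$. The kernel of the second form in $V^\perp$ is $Q^{-1}U\cap V^\perp$. These spaces have the same dimension $\delta$. The two ranks are therefore $\dim U-\delta$ and $\dim V^\perp-\delta$. □
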